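# Exponentially Many Attractors in a One-Pattern Model of Associative Memory with Positively Correlated Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the fixed points of the zero-temperature synchronous dynamics in a typical realization of a one-pattern associative memory with Gaussian couplings. The acquisition strength $J_0$ and the symmetry parameter $\eta$ are held fixed as the number $N$ of neurons grows. For every $J_0\ge0$ and $0<\eta\le1$, the entropy of fixed points in the retrieval region lies between two absolute multiples of $N\eta e^{-J_0^2}$. Exponentially many of these fixed points lie in disjoint invariant balls of extensive radius, whose overlaps with the pattern fill an interval. For $0\le\eta<1$ the entropy per neuron is self-averaging and nondecreasing in $\eta$. It vanishes at $\eta=0$, and we find its exact slope there.

## 1. Introduction

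A memory in an attractor neural network is usually pictured as a single attractor surrounded by a large basin. Interference from other memories can break this attractor into many pieces. Two remedies suggest themselves: to learn the pattern more strongly, and to make the synapses asymmetric. Whether they work is a question about all the states of one typical network. It cannot be settled by following a few trajectories, nor by averaging the number of attractors over networks, since that average may be dominated by rare samples.

Singh and Dasgupta [1] examined both remedies in a model with one stored pattern, using the mean-field Monte Carlo method of Eissfeller and Opper [2]. For symmetric couplings they found many attractors at acquisition strength $J_0=1.3$. At $J_0=2$ they inferred a simple phase space, in which every state of positive overlap flows to the memory. Lowering the symmetry parameter to $\eta=0.6$ had a similar effect at $J_0=1.3$. We ask how many attractors survive in these apparently simple regimes, and how much strength or asymmetry is needed to remove them.

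The *average* number of fixed points has been calculated for the Sherrington–Kirkpatrick model [3], for its versions with asymmetry [4] or a field [5], and for Hopfield networks [6,7]. McKenna and Wu [8] recently proved that, for symmetric couplings, this average is exponentially large in every finite field. Less is known about typical samples. For symmetric couplings in zero field, strongly stable states were obtained in [9], subject to a numerically checked condition, and in [10], with $o(N)$ exceptional spins. There are also replica calculations, in a field [11] and without one [12]. We know of no earlier proof that a typical sample has exponentially many fixed points near the pattern. For $\eta<1$ there is no energy function, and even the existence of one fixed point needs an argument.

We prove that for every fixed $J_0\ge0$ and $0<\eta\le1$ a typical network has $\exp[\Theta(N\eta e^{-J_0^2})]$ fixed points in the retrieval region, with absolute constants in the exponent. It also has exponentially many disjoint invariant balls of extensive radius. These occur at every overlap in an interval around the retrieval overlap $m_*$ of the uncorrelated network, and in an interval around zero. On $0\le\eta<1$, asymmetry never increases the entropy of fixed points per neuron, but it removes this entropy only at $\eta=0$. As $\eta\downarrow0$ at fixed $J_0$, the entropy per neuron is asymptotic to $(\eta/\pi)e^{-J_0^2m_*^2}$. The upper bounds are first-moment estimates of a familiar kind. The new results are the lower bounds, the invariant balls and the monotonicity.

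Section 2 defines the model. Section 3 develops a method for counting fixed points in typical samples. The theorems are stated and proved in Section 4, and Section 5 compares them with the simulations of [1].

## 2. The Model

The states are $\sigma\in\{\pm1\}^N$ and the stored pattern is $(1,\dots,1)$, so the overlap is $m(\sigma)=N^{-1}\sum_i\sigma_i$. The couplings and the dynamics are
$$
J_{ij}=\frac{J_0}{N}+G_{ij}\quad(i\ne j),\qquad J_{ii}=0,\qquad T(\sigma)=\operatorname{sgn}(J\sigma),
$$
where $G$ is a centred Gaussian matrix with
$$
\mathbb E\,G_{ij}G_{kl}=\frac{\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}}{N},\qquad -1\le\eta\le1. \tag{1}
$$
This is the model of [1]. The diagonal of $G$ is included only to simplify formulas. Almost surely no local field vanishes.

We write "whp" for "with probability tending to one as $N\to\infty$", all other parameters being fixed. The letters $c,C$ denote positive absolute constants. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $M=2\Phi-1$. The retrieval equation of the uncorrelated network [13] is
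$$
m=M(J_0m). \tag{2}
$$
Its roots are $0$ and $\pm m_*$, where $m_*>0$ if $J_0>\sqrt{\pi/2}$ and $m_*=0$ otherwise. We study three things.

1. **Multiplicity:** the number $\mathcal N$ of fixed points in the *retrieval region* $|m(\sigma)|\ge m_*/2$. If $m_*=0$, this counts all fixed points.
2. **Basins:** the number and location of *traps*. A trap is a Hamming ball that is mapped into itself by $T$ and contains a fixed point.
3. **Asymmetry:** the dependence of $\mathcal N$ on $\eta$.

Define the stabilities
$$
s_i(\sigma)=\sigma_i\big(J_0m(\sigma)+(G\sigma)_i\big).
$$
They differ from $\sigma_i(J\sigma)_i$ by $G_{ii}+J_0/N$. Splitting $G$ into symmetric and antisymmetric parts gives $\|G\|\le2\sqrt2+o(1)$ in probability. Hence whp
$$
\max_{i,\sigma}|s_i(\sigma)-\sigma_i(J\sigma)_i|\le N^{-1/3},\qquad \|G\|\le3. \tag{3}
$$
A Hamming ball of radius $\rho N$ has at most $e^{N\rho\ln(e/\rho)}$ points. For unit vectors $x,x'$ the variance of $x\cdot Gx'$ is at most $2/N$. A union bound over supports and nets therefore shows that whp every submatrix of $J$ with at most $\rho N$ rows and columns has norm at most
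$$
\beta(\rho)=J_0\rho+C\sqrt{\rho\ln(e/\rho)}. \tag{4}
$$
For $\eta\ge0$ and fixed $\sigma$, Eq. (1) gives the standard representation
$$
\big(\sigma_i(G\sigma)_i\big)_{i\le N}\overset{d}{=}(z_i+U)_{i\le N}, \tag{5}
$$
with independent $z_i\sim N(0,1)$ and $U\sim N(0,\eta/N)$.

We use two Gaussian inequalities [14]. The first is concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. The second is Sudakov's inequality: $n$ centred jointly Gaussian variables with pairwise $L^2$ distances at least $s$ have expected maximum at least $cs\sqrt{\ln n}$.

## 3. Counting Fixed Points in a Typical Sample

By (5), correlation between $G_{ij}$ and $G_{ji}$ adds a common term to all stabilities. When this term is positive, a neuron with a weak field is stable in both orientations. We give each of these orientations weight $1/2$, so that every neuron has total weight one whatever its field. This cancels the correlations between states in the second moment.

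Weighting solutions to remove such correlations is an idea of Achlioptas and Peres [15]. Combining a second moment with concentration goes back to Frieze [16].

### 3.1 Balanced Weights

In Sections 3.1 and 3.2, $\eta>0$ is small and $J_0m(\sigma)$ is replaced by a constant field $h\ge0$. Put
$$
s_i^h(\sigma)=\sigma_i\big(h+(G\sigma)_i\big),\qquad p=\varphi(h),\qquad \Delta=\eta^{5/4}p^2,\qquad y\sim N(h,1).
$$
We shall often use $\varphi(h+t)\le pe^{h|t|}$.

A function $w\ge0$ is *admissible* if $w(t)=\nu((-\infty,t])$ for a signed measure $\nu$ of mass $1$ and total variation at most $2$, supported in $[-r,1/(1+h)]$, where $0\le r\le1/(1+h)$. Define
$$
b(t)=w(t)+w(-t)-1,\qquad x(t)=w(t)-w(-t),\qquad f(v)=\mathbb E[w(y+v)+w(-y+v)],
$$
and
$$
\chi=f'(0),\qquad u=\eta\chi,\qquad \lambda=\frac{\eta\chi^2}{2},\qquad \mu=\frac{\mathbb E\,x(y)}{f(0)},
$$
$$
a=-\frac{\mathbb E[w(y)\ln w(y)+w(-y)\ln w(-y)]}{f(0)}-\lambda .
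$$
With $\varphi_\Delta$ the centred normal density of variance $\Delta$, the *imbalance* of $w$ is
$$
\zeta=\|b*\varphi_\Delta\|_\infty+\|(b*\varphi_\Delta)'\|_\infty .
$$
Smoothing with a larger variance does not increase these norms, so $|f(0)-1|\le\zeta$. Also $|f'|\le2$, $|f''|\le1$ and $|\chi|\le Cp$. In particular,
$$
f(v)\le\exp(\zeta+\chi v+v^2/2). \tag{6}
$$

**Lemma 1.** *There is an absolute $\eta_0\in(0,1/5)$ with the following property. Let $0<\eta\le\eta_0$ and $h\ge0$, and let $w$ be admissible with $u\ge r$, $\zeta\le1/2$ and $a\ge\eta p^2/3$. Then, with probability at least $e^{-C\zeta N-o(N)}$, at least $e^{(a-2\zeta)N-o(N)}$ states satisfy*
$$
|m(\sigma)-\mu|\le N^{-1/3},\qquad \min_i s_i^h(\sigma)\ge u-r .
$$

*Proof.* Let $W(\sigma)=\prod_iw(s_i^h(\sigma)-u)$. Call $\sigma$ typical if $|m(\sigma)-\mu|\le N^{-1/3}$ and
$$
W(\sigma)\le\overline W:=\exp\big[-(a+\lambda)N+N^{2/3}\big].
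$$
Let $X$ be the sum of $W(\sigma)$ over typical states.

*First moment.* In (5), the event $U=u+v$ with $0\le v\le1/N$ has probability $e^{-\lambda N-o(N)}$. Given $U$, summing over $\sigma$ produces the factor $f(v)^N$ times a product probability measure. Under this measure the pairs $(\sigma_i,y_i)$ have density proportional to $w(\sigma_iy_i+v)\varphi(y_i-h)$. The variables $\sigma_i$ and $\ln w(\sigma_iy_i+v)$ have bounded variances, and means $\mu+O(1/N)$ and $-(a+\lambda)+O(1/N)$. Chebyshev's inequality gives
$$
\mathbb EX\ge e^{-(\lambda+2\zeta)N-o(N)}. \tag{7}
$$

For the second moment we divide the pairs $(\sigma,\tau)$ according to $q=\sigma\cdot\tau/N$.

*Pairs with $|q|\le1-\Delta$.* By (1), the variance of $\xi\cdot G\sigma+\xi'\cdot G\tau$ is
$$
|\xi|^2+|\xi'|^2+2q\,\xi\cdot\xi'+\frac\eta N\Big[(\xi\cdot\sigma)^2+(\xi'\cdot\tau)^2+2(\xi\cdot\tau)(\xi'\cdot\sigma)\Big].
$$
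This form is affine in $\eta$ and nonnegative at $\eta=1$. Its eigenvalues are therefore at least $(1-\eta)\Delta$.

Compare $(G\sigma,G\tau)$ with
$$
(z+U_1\sigma+U_3\tau,\ \ z'+U_2\tau+U_3\sigma).
$$
Here the $(z_i,z_i')$ are independent standard normal pairs of correlation $q$, and $U_1,U_2,U_3$ are further independent centred normal variables of variances $\eta/N,\ \eta/N,\ \eta/2N$. The new covariance form exceeds the old one by $\frac{\eta}{2N}(\xi\cdot\tau-\xi'\cdot\sigma)^2$, which has rank one and norm $\eta$. The old density is thus at most the new one times the square root of the ratio of determinants. This factor is bounded independently of $N$.

Keep $q$ fixed in the comparison law and extend the sum to all pairs of states. The contribution of one value of $q$ is then at most an $N$-independent multiple of $\mathbb EF(v)^N$. Here $v=(U_1-u,U_2-u,U_3)$,
$$
F(v)=\sum_{\sigma,\tau=\pm1}\mathbb E\,w(\sigma y+v_1+\sigma\tau v_3)\,w(\tau y'+v_2+\sigma\tau v_3),
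$$
and $y,y'\sim N(h,1)$ have correlation $q$.

Either of $y,y'$ has conditional variance at least $\Delta$ given the other. With derivatives of $b$ and $x$ understood as measures, conditioning gives
$$
F(0)=\mathbb E(1+b(y))(1+b(y'))\le(1+\zeta)^2,
$$
$$
\partial_1F(0)=\partial_2F(0)=\mathbb E\,x'(y)(1+b(y'))=\chi+O(\zeta),\qquad
\partial_3F(0)=2\,\mathbb E\,b'(y)x(y')=O(\zeta).
$$

To bound the Taylor remainder, write $F$ as an integral against $\nu\otimes\nu$ of four quadrant probabilities of $(y,y')$. Their corners lie in $[-R,R]^2$, where $R=1/(1+h)+2|v|$. Let $\bar\varphi=\max_{|t|\le R}\varphi(t-h)$. A first derivative of a quadrant probability is a marginal density times a conditional probability. It is at most $\bar\varphi$, and the second derivatives are at most $1/4+\bar\varphi/\sqrt\Delta$, in absolute value. There are two cases.

- If $|v|\le1/(1+h)$, then $\bar\varphi\le e^3p$. The second-derivative bound makes the remainder at most $C\eta^{-5/8}|v|^2$.
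- Otherwise $R\le3|v|$. Moreover $\bar\varphi\le CR$: if $R\ge h/2$ then $R\ge1/2$, and if $R<h/2$ then $\bar\varphi\le\varphi(h/2)\le C/(1+h)$. The first-derivative bound makes the remainder at most $C|v|^2$.

For small $\eta_0$ it follows that, for all $v$,
$$
F(v)\le\exp\Big[C\zeta+\chi(v_1+v_2)+\frac{|v|^2}{4\eta}\Big].
$$
The exponent in the Gaussian density of $v$ is
$$
-N\Big[2\lambda+\chi(v_1+v_2)+\frac{v_1^2+v_2^2+2v_3^2}{2\eta}\Big].
$$
The linear terms cancel. Summing over $q$, these pairs contribute at most $e^{(C\zeta-2\lambda)N+o(N)}$.

*Pairs with $q>1-\Delta$.* By (5) and (6),
$$
\sum_\sigma\mathbb EW(\sigma)\le2e^{(\zeta-\lambda)N}. \tag{8}
$$
Multiplying by $\overline W$ bounds the terms with $\tau=\sigma$.

Now let the states differ on a set $D$ of size $d=\rho N$, with $0<\rho\le\Delta$. Put $Q=\sum_{i,j\in D}G_{ij}\sigma_i\sigma_j$, so that $\sum_{i\in D}(s_i^h(\sigma)+s_i^h(\tau))=2Q$. Since $u\ge r$, positive weight implies nonnegative stabilities. For typical $\tau$, therefore,
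$$
W(\tau)\le\overline W\exp\Big[\rho^{-1/2}\Big(2Q-\sum_{i\in D}s_i^h(\sigma)\Big)\Big].
$$
By (1), $\operatorname{Var}Q=(1+\eta)\rho d$ and $\operatorname{Cov}(Q,s_i^h(\sigma))=(1+\eta)\rho\,\mathbf 1_{i\in D}$. Tilting the Gaussian law by $e^{2Q/\sqrt\rho}$ thus produces a factor at most $e^{4d}$. It shifts the stabilities on $D$ by at most $4\sqrt\rho$ and leaves the others unchanged.

Use (5) and sum over $\sigma$. A site outside $D$ contributes $f(U-u)$. Since $h\sqrt\rho\le hp\le1/4$, a site in $D$ contributes at most
$$
4\int_0^\infty e^{-s/\sqrt\rho}\,p\,e^{h(s+|U|+4\sqrt\rho)}\,ds\le Cp\sqrt\rho\,e^{h|U|}.
$$
There are at most $(e/\rho)^d$ sets $D$. Pairs at distance $d$ therefore contribute at most
$$
\overline W\,(Cp/\sqrt\rho)^d\ \mathbb E\big[e^{hd|U|}f(U-u)^{N-d}\big]. \tag{9}
$$
Write $U=u+v$. By (6), the exponent in this Gaussian integral is at most
$$
N\big[\zeta-\lambda+h\rho u+(h+2)\rho|v|-v^2/4\eta\big].
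$$
Both $hu$ and $(h+2)^2\rho$ are at most $C$. The expectation in (9) is hence at most $2e^{(\zeta-\lambda)N+Cd}$. Finally, for small $\eta_0$,
$$
\rho\ln(Cp/\sqrt\rho)\le C\eta^{5/4}p^2\ln(1/\eta)\le a .
$$
These pairs contribute at most $e^{(\zeta-2\lambda)N+o(N)}$ in total.

*Pairs with $q<-1+\Delta$.* Here $|m(\sigma)+m(\tau)|<\Delta$. If $h\ge3$, then $\mu\ge\frac23(1-3\,\mathbb P(y\le1))>1/2$, so the two states cannot both be typical. If $h<3$, then for small $\eta_0$ each $\sigma$ has at most $e^{N\Delta\ln(e/\Delta)}\le e^{aN}$ such partners. By (8), the contribution is again at most $e^{(\zeta-2\lambda)N+o(N)}$.

We have shown that $\mathbb EX^2\le e^{(C\zeta-2\lambda)N+o(N)}$. By (7) and the Paley–Zygmund inequality, $X\ge\mathbb EX/2$ with probability at least $e^{-C\zeta N-o(N)}$. At least $X/\overline W$ typical states have positive weight, and each has $\min_is_i^h\ge u-r$. ∎

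### 3.2 Two Choices of Weight

**Weight I: exact balance.** Take $\nu=\frac12(\delta_{-r}+\delta_r)$ with $r=7\eta p/4$. Then $b=0$ almost everywhere, so $\zeta=0$. Uniformly in $h$,
$$
\chi=\varphi(h-r)+\varphi(h+r)=2p\,(1+O(\eta^2)),
$$
$$
a=\mathbb P(|y|<r)\ln2-\lambda=\big(\tfrac72\ln2-2+O(\eta^2)\big)\eta p^2 .
$$
Also $\mu=\frac12[M(h+r)+M(h-r)]=\int_{-h}^h\varphi(t+r)\,dt$. After decreasing $\eta_0$, we have for all $h\ge0$
$$
a\ge0.4\,\eta p^2,\qquad u-r\ge\frac{\eta p}{5},\qquad |\mu-M(h)|\le\eta^2p^2,\qquad \mu\ge0.9\,M(h). \tag{10}
$$

**Weight II: balance after smoothing.** Weight I loses a constant fraction of the entropy. To recover it, we give both orientations nearly full weight and subtract the excess over a wider range of fields.

Fix $h$, a number $\omega\in(3/4,1)$ and an integer $j\ge32$. Choose a smooth even function $g$, supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,j-1$. Put
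$$
r=2\omega\eta p,\qquad L=\eta^{3/4},\qquad k=\mathbf 1_{[-r,r]}*L^{-1}g(\cdot/L),\qquad w(t)=\mathbf 1_{t\ge-r}-\mathbf 1_{t\ge0}\,k(t).
$$
The following estimates refer to $\eta\downarrow0$ with $h,\omega,g$ fixed.

The function $k$ has integral $2r$ and $L^1$ norm $O(\eta)$. Its supremum norm and total variation are $O(\eta^{1/4})$. Thus $w$ is admissible for small $\eta$, and $\chi=2p+o(1)$.

We have $b=\mathbf 1_{[-r,r]}-k$ almost everywhere. Taylor's formula and the vanishing moments give $\zeta=O\big(\Delta^{-1/2}(L/\sqrt\Delta)^j\big)$. Next, $-w\ln w$ equals $k+O(k^2)$ on $t\ge0$ and vanishes elsewhere. Lastly, $x-\operatorname{sgn}$ is odd, is supported in $|t|\le L+r$, and has $L^1$ norm $O(\eta)$. These facts give
$$
\begin{aligned}
\zeta&=O(\eta^{j/8-1}), & a&=(4\omega-2)\eta p^2+o(\eta),\\
u-r&=2(1-\omega)\eta p+o(\eta),\qquad & \mu&=M(h)+o(\eta).
\end{aligned} \tag{11}
$$

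### 3.3 Increasing the Symmetry

We return to the stabilities $s_i$. Fix deterministic sets $\Omega=\Omega_N$ of states. Let $Z_\kappa$ count the $\sigma\in\Omega$ with $\min_is_i(\sigma)\ge\kappa$, and let $Z_{\kappa,\varepsilon}$ count those with
$$
V(\sigma):=\sum_i(\kappa-s_i(\sigma))_+^2\le\varepsilon N .
$$
A subscript on $\mathbb P$ or $\mathbb E$ gives the symmetry parameter. The lemmas below also hold along any subsequence of $N$.

**Lemma 2.** *Let $0\le\eta_1\le\eta_2\le1$, $0<\varepsilon<a$ and $\kappa_N\to\kappa$. Suppose that $\mathbb P_{\eta_1}(Z_{\kappa_N}\ge e^{aN})\ge e^{-\varepsilon^3N/100}$ for large $N$. Then $Z_{\kappa,\varepsilon}\ge e^{(a-\varepsilon)N}$ whp at symmetry $\eta_2$.*

*Proof.* The hypothesis forces $a\le\ln2$. Let $\Lambda=\ln\sum_{\sigma\in\Omega}e^{-V(\sigma)/\varepsilon}$, with Gibbs average $\langle\cdot\rangle$. Put $\psi_i=2(\kappa-s_i)_+/\varepsilon\ge0$ and $\partial_{ij}=\partial/\partial G_{ij}$. Then $\partial_{ij}\Lambda=\langle\psi_i\sigma_i\sigma_j\rangle$. This derivative is locally Lipschitz, and almost everywhere
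$$
\partial_{ji}\partial_{ij}\Lambda=\langle\psi_i\psi_j\rangle-\langle\psi_i\sigma_i\sigma_j\rangle\langle\psi_j\sigma_i\sigma_j\rangle-\frac2\varepsilon\,\delta_{ij}\langle\mathbf 1_{s_i<\kappa}\rangle .
$$
The product in the middle is at most $\langle\psi_i\rangle\langle\psi_j\rangle$. The first two terms therefore sum over $i,j$ to at least the Gibbs variance of $\sum_i\psi_i$. Gaussian interpolation in (1) gives
$$
\frac{d}{d\eta}\mathbb E_\eta\Lambda=\frac1{2N}\sum_{i,j}\mathbb E_\eta\,\partial_{ji}\partial_{ij}\Lambda\ge-\frac1\varepsilon . \tag{12}
$$

Let $Y=(\ln2-\Lambda/N)^{1/2}$. The Gibbs entropy is at most $N\ln2$, so $\langle V\rangle\le\varepsilon NY^2$. Hence
$$
|\nabla\Lambda|^2\le4N\langle V\rangle/\varepsilon^2\le4N^2Y^2/\varepsilon ,
$$
and $Y$ is $\varepsilon^{-1/2}$-Lipschitz in $G$. The covariance (1) has norm at most $2/N$. Thus, for every $\eta$,
$$
\mathbb P(|Y-\mathbb EY|>t)\le2e^{-N\varepsilon t^2/4}. \tag{13}
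$$

On the event in the hypothesis, $Y\le\sqrt{\ln2-a}+o(1)$. Taking $t=\varepsilon/4$ in (13) gives $\mathbb E_{\eta_1}Y\le\sqrt{\ln2-a}+\varepsilon/4+o(1)$. Since $\operatorname{Var}Y\to0$, we get $\mathbb E_{\eta_1}\Lambda\ge(a-\varepsilon/2)N$ for large $N$. By (12) and (13), $\Lambda\ge(a-3\varepsilon/4)N$ whp at $\eta_2$. The lemma follows from $e^\Lambda\le Z_{\kappa,\varepsilon}+(2/e)^N$. ∎

### 3.4 From Approximate to Exact Fixed Points

For $\eta<1$, part of $G$ has independent rows. We use this part to correct the remaining unstable neurons. The one-row estimate below follows Talagrand's treatment of the perceptron [17].

**Lemma 3.** *There is an absolute $K$ with the following property. Let $0<\alpha\le1/2$ and $\theta=\alpha^K$. Let $A$ be a set of at least $e^{2\alpha N}$ states, each with thresholds $t_i=t_i(\sigma)$ satisfying*
$$
\sum_{i:\ t_i>-\theta^{-1/2}}\big(1+(t_i)_+^2\big)\le\theta N. \tag{14}
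$$
*Let $B$ have independent $N(0,1/N)$ entries. Then whp, uniformly in $A$ and the thresholds, at least $|A|e^{-\alpha N}$ states of $A$ satisfy $\sigma_i(B\sigma)_i\ge t_i(\sigma)$ for all $i$.*

*Proof.* First fix a row $i$, a number $t$, and a set $A'$ of at least $e^{\alpha N}$ states. Let $\Pi$ be the fraction of $A'$ with $\sigma_i(B\sigma)_i\ge t$.

Draw $n$ states independently and uniformly from $A'$. A ball of radius $c\alpha^2N$ has at most $e^{\alpha N/2}$ points. So, except with probability $n^2e^{-\alpha N/2}$, the $n$ vectors $\sigma_i\sigma$ differ pairwise in at least $c\alpha^2N$ places. In that case Sudakov's inequality bounds the expected maximum of the $n$ standard normal variables $\sigma_i(B\sigma)_i$ below by $2\gamma\sqrt{\ln n}$, with $\gamma=c\alpha\le1$. If $t\le\gamma\sqrt{\ln n}$, concentration gives
$$
\tfrac12\,\mathbb P\Big(\Pi\le\frac1{2n}\Big)\le\mathbb E(1-\Pi)^n\le n^{-\gamma^2/2}+n^2e^{-\alpha N/2}.
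$$

Assume $t_+^2\le\gamma^2\alpha N/8$, and put $R=(-\ln\Pi-t_+^2/\gamma^2)_+$. Taking $n=\lceil\exp(t_+^2/\gamma^2+s)\rceil$ gives, for large $N$,
$$
\mathbb P(R\ge s+2)\le3e^{-\gamma^2s/2},\qquad 0<s\le\sqrt N .
$$
Thus $\hat R=\min(R,\sqrt N)$ satisfies $\mathbb E\hat R^2\le C/\gamma^4$ and $\mathbb P(\hat R\ne R)=o(1/N)$. If $t=-\theta^{-1/2}$, then $\mathbb E(1-\Pi)\le\theta$, so $\mathbb P(1-\Pi>\sqrt\theta)\le\sqrt\theta$. In this case Cauchy–Schwarz gives $\mathbb E\hat R\le C\theta^{1/4}/\gamma^2$.

Now label each $\sigma\in A$ by integers $l_i$. Set $l_i=0$ if $t_i\le-\theta^{-1/2}$, and $l_i=1+\lfloor(t_i)_+\rfloor$ otherwise. By (14), $\sum l_i\le\sum l_i^2\le2\theta N$. There are therefore at most $e^{C\sqrt\theta N}$ labels. Let $A_0$ be a largest class with a common label.

Reveal the rows of $B$ in turn. Obtain $A_i$ from $A_{i-1}$ by imposing in row $i$ the threshold $l_i$ if $l_i>0$, and $-\theta^{-1/2}$ otherwise. These thresholds are at least the original ones, and they satisfy the assumption on $t$ when $K$ is large. Let $R_i$ be the variable $R$ at step $i$, set to zero if $|A_{i-1}|<e^{\alpha N}$.

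Whp $R_i=\hat R_i$ for all $i$. The conditional means of the $\hat R_i$ sum to at most $C\theta^{1/4}N/\gamma^2$, and the associated martingale has variance $O(N)$. Hence whp
$$
\ln\frac{|A|}{|A_0|}+\sum_i\Big(\frac{l_i^2}{\gamma^2}+R_i\Big)\le\frac{C\theta^{1/4}N}{\gamma^2}\le\alpha N
$$
for large $K$. By induction on $i$, every $A_i$ then has at least $|A|e^{-\alpha N}\ge e^{\alpha N}$ elements. ∎

**Lemma 4.** *Let $0\le\eta_1\le\eta<1$, $0<\alpha\le a/3$ and $\kappa_N\to\kappa\ge0$. Put $P_N=\mathbb P_{\eta_1}(Z_{\kappa_N}\ge e^{aN})$. Assume one of the following, where $K'$ is a suitable absolute constant:*

- *(a) $P_N\ge e^{-o(N)}$;*
- *(b) $\eta\le1/2$, $\kappa\ge\alpha$, and $P_N\ge\exp(-\alpha^{K'}N)$ for large $N$.*

*Then there is $\delta>0$ such that $Z_\delta\ge e^{(a-2\alpha)N}$ whp at symmetry $\eta$.*

*Proof.* Since $a\le\ln2$, we have $\alpha<1/4$. Put $\theta=\alpha^K$, and let $0<\delta\le\alpha$ satisfy $\delta^2\le1-\eta$. Write
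$$
G=\sqrt{1-\delta^2}\,G'+\delta B,
$$
where $B$ is as in Lemma 3 and $G'$ is independent of it, with symmetry $\eta/(1-\delta^2)$. The quantities $\hat s_i=s_i-\delta\sigma_i(B\sigma)_i$ depend only on $G'$ and $\sigma$.

Apply Lemma 2 to $G'$ with $\varepsilon=\delta^4$; its hypothesis is checked below. Together with $\|G'\|\le3$, it gives whp a set $A\subset\Omega$ of at least $e^{(a-\alpha)N}$ states with
$$
\|(\kappa-\hat s)_+\|_2\le4\delta^2\sqrt N. \tag{15}
$$
The condition $s_i\ge\delta$ reads $\sigma_i(B\sigma)_i\ge t_i:=1-\hat s_i/\delta$. Put $\ell=2\delta/\sqrt\theta$ and $n(\sigma)=\#\{i:\hat s_i<\ell\}$. By (15), the left side of (14) is at most $3n(\sigma)+32\delta^2N$.

In case (a), the hypothesis of Lemma 2 holds for every $\delta$. By (15), at most $16\delta^2N$ of the $\hat s_i$ are below $-\delta$. By (5), for fixed $\sigma$ the $\hat s_i$ are conditionally independent with densities at most $1$. The probability that some state has at least $\theta N/6$ of them in $[-\delta,\ell]$ is thus at most $4^N(\ell+\delta)^{\theta N/6}$. For small $\delta$ this tends to zero, and (14) holds.

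In case (b), take $\delta=\alpha\theta/20$. The hypothesis of Lemma 2 holds once $K'$ is so large that $\alpha^{K'}\le\delta^{12}/100$. Since $\kappa-\ell\ge\alpha/2$, Eq. (15) gives $n(\sigma)\le64\delta^4N/\alpha^2$. Again (14) holds.

Lemma 3, applied conditionally on $G'$, completes the proof. ∎

The last lemma produces traps and includes $\eta=1$. Strongly stable states were used in a related way, as bottlenecks for Glauber dynamics, by Sellke [18].

**Lemma 5.** *Let $0\le\eta_1<1$, $\eta_1\le\eta\le1$ and $0<a'<a$. Suppose that $\mathbb P_{\eta_1}(Z_0\ge e^{aN})\ge e^{-o(N)}$. For every sufficiently small $\rho>0$, whp at symmetry $\eta$ there are at least $e^{a'N}$ disjoint traps of radius $\lfloor\rho N\rfloor$ with centres in $\Omega$. If $\eta<1$, each centre is a fixed point, and inside its trap $T$ divides the distance to it by at least $4$.*

*Proof.* Fix $a''\in(a',a)$ and write $\tilde s_i=\sigma_i(J\sigma)_i$. If $\eta<1$, use Lemma 4(a). If $\eta=1$, use Lemma 4(a) at $\eta_1$ and then Lemma 2. By (3), there is $\kappa>0$ such that whp at least $e^{a''N}$ states of $\Omega$ satisfy
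$$
\|(\kappa-\tilde s)_+\|_2\le\sqrt{\varepsilon N}.
$$
Here $\varepsilon=0$ if $\eta<1$, while $\varepsilon>0$ may be chosen arbitrarily small if $\eta=1$.

Take $\rho$ so small that $\beta=\beta(\rho)\le\kappa/4$ in (4). Put $d=\lfloor\rho N\rfloor$ and take $\varepsilon\le\kappa^2\rho/20$. Then $\sqrt{\varepsilon N}\le\kappa\sqrt d/4$ for large $N$.

Let $\tau$ differ from such a state $\sigma$ on a set $D$ with $|D|\le d$. Let $D'$ be any set of at most $d$ sites at which $T(\tau)$ differs from $\sigma$. On $D'$ we have $\tilde s_i\le|(J(\tau-\sigma))_i|$, and so
$$
\kappa\sqrt{|D'|}\le\sqrt{\varepsilon N}+2\beta\sqrt{|D|}\le\tfrac34\kappa\sqrt d .
$$
Thus $|D'|=d$ is impossible, and the ball is invariant. If $\varepsilon=0$, the same inequality gives $|D'|\le|D|/4$.

For $\eta=1$, put $H(\tau)=\frac12\tau\cdot J\tau$. When $|D|=d$,
$$
H(\tau)-H(\sigma)\le-2\sum_{i\in D}\tilde s_i+2\beta d\le-2\kappa d+2\sqrt{\varepsilon Nd}+2\beta d<0 .
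$$
The maximum of $H$ on the ball is therefore attained in its interior. No single flip increases $H$ there, so the maximizer is a fixed point.

Selecting disjoint balls greedily loses a factor at most $e^{2N\rho\ln(e/2\rho)}$. This is less than $e^{(a''-a')N}$ for small $\rho$. ∎

## 4. Results

### 4.1 Symmetric and Partly Symmetric Couplings: $0<\eta\le1$

We begin with the effect of the acquisition strength.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every fixed $J_0\ge0$ and $0<\eta\le1$, whp*
$$
c\,\eta\,e^{-J_0^2}\le\frac1N\ln\mathcal N\le C\,\eta\,e^{-J_0^2}.
$$

*Proof.* For the lower bound, apply Lemma 1 with Weight I, at symmetry $\eta_1=\min(\eta,\eta_0)$ and field $h=J_0m_*$.

We have $J_0p\le1/2$. If $m_*>0$, this follows from $h=J_0M(h)\ge2J_0hp$. Otherwise it follows from $J_0\le\sqrt{\pi/2}$. By (10), on $\Omega=\{\sigma:|m(\sigma)-\mu|\le N^{-1/3}\}$,
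$$
|s_i-s_i^h|=|J_0m(\sigma)-h|\le\eta_1^2p/2+o(1)<u-r .
$$
The states given by Lemma 1 are therefore counted by $Z_0$. Lemma 5 yields $e^{0.3\eta_1p^2N}$ disjoint traps at symmetry $\eta$. Their fixed points have overlap within $2\rho+o(1)$ of $\mu\ge0.9m_*$, so they are counted by $\mathcal N$ when $\rho$ is small. Finally, $\eta_1\ge\eta_0\eta$ and $p^2\ge e^{-J_0^2}/2\pi$.

For the upper bound, (3) allows us to count states with $\min_is_i\ge-N^{-1/3}$. Fix their overlap $m$, and put $h=J_0m$ and $U'=U+N^{-1/3}$. We have
$$
\Phi(h+v)+\Phi(-h+v)\le\exp\big(2\varphi(h)v+v^2/4\big).
$$
By (5), the expected number of such states is at most
$$
\mathbb E\big[\Phi(h+U')+\Phi(-h+U')\big]^N\le\exp\Big[\frac{N\eta\,e^{-J_0^2m^2}}{\pi(1-\eta/2)}+o(N)\Big], \tag{16}
$$
uniformly in $m$.

It remains to show that whp $J_0^2m^2\ge J_0^2-C$ for every fixed point counted by $\mathcal N$. This is trivial for $J_0<2$. For $J_0\ge2$ we have $m_*\ge0.9$, and by symmetry we may take $m\ge0.45$. Every site with $\sigma_i=-1$ then has $|(G\sigma)_i|\ge J_0/3$. Since $\|G\|\le3$, there are at most $81N/J_0^2$ such sites. Thus $1-m\le162/J_0^2$, which proves the claim. Summing (16) over the admissible overlaps and using Markov's inequality completes the proof. ∎

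The next result shows that the attractors have extensive basins and can be told apart by their overlaps.

**Theorem 2.** *Fix $J_0\ge0$, $0<\eta\le1$ and $\bar m\in\{0,m_*\}$. There are $a>0$ and an open interval $I$ containing $\bar m$ with the following property. For each $m\in I$ and each sufficiently small $\rho>0$, whp there are at least $e^{aN}$ disjoint traps of radius $\lfloor\rho N\rfloor$ whose centres have overlap within $N^{-1/3}$ of $m$. If $\eta<1$, each centre is a fixed point, and every state in its trap reaches it in $O(\ln N)$ steps.*

*Proof.* Choose $\eta_1\le\min(\eta,\eta_0)$ small in terms of $J_0$. Use Weight I at symmetry $\eta_1$, for fields with $|h-J_0\bar m|\le\eta_1^{3/2}$. Negative fields are covered by $\sigma\mapsto-\sigma$.

By (2) and (10), $|J_0\mu(h)-h|=O(\eta_1^{3/2})$. For small $\eta_1$ this is less than half the margin $\eta_1p/5$. Lemmas 1 and 5 therefore give the required traps at overlap $\mu(h)$, with an exponent bounded below on this range of $h$.

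The function $\mu(h)$ is continuous and lies within $\eta_1^2$ of $M(h)$. Since $M'>0$, for small $\eta_1$ its range contains an open interval around $M(J_0\bar m)=\bar m$. ∎

In particular, however large the fixed value of $J_0$, some states of extensive positive overlap never approach the pattern. Among the states that stay near it, the long-time overlap depends on the initial state.

### 4.2 Asymmetric Couplings: $\eta<1$

We now write $\mathcal N_\eta$ to show the symmetry parameter, and put $\Sigma_N(\eta)=N^{-1}\ln\max(1,\mathcal N_\eta)$.

**Theorem 3.** *Fix $J_0\ge0$, $0\le\eta_1\le\eta_2<1$ and $\varepsilon>0$. For any joint distribution of the two networks, whp*
$$
\Sigma_N(\eta_2)\ge\Sigma_N(\eta_1)-\varepsilon .
$$
*In particular, $\Sigma_N(\eta)-\mathbb E\Sigma_N(\eta)\to0$ in probability for $0\le\eta<1$.*

*Proof.* Suppose that the first claim fails. Round $\Sigma_N(\eta_1)$ down to a multiple of $\varepsilon/2$. Along a subsequence there is then a fixed $a\ge\varepsilon$ for which both events
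$$
\Sigma_N(\eta_1)\ge a,\qquad \Sigma_N(\eta_2)<a-\varepsilon/2
$$
have probability bounded away from zero.

Apply Lemma 4(a) with $\Omega$ the retrieval region, $\kappa_N=-N^{-1/3}$ and $\alpha=\varepsilon/4$. By (3), the first event supplies its hypothesis, and its conclusion excludes the second event whp. This is a contradiction.

For self-averaging, take two independent networks with the same $\eta$ and use $0\le\Sigma_N\le\ln2$. ∎

Finally we determine where and how the entropy disappears.

**Theorem 4.** *Fix $J_0\ge0$.*

*(a) For every $\varepsilon>0$ and all sufficiently small fixed $\eta>0$, depending on $J_0$ and $\varepsilon$, whp*
$$
(1-\varepsilon)\frac\eta\pi e^{-J_0^2m_*^2}\le\Sigma_N(\eta)\le(1+\varepsilon)\frac\eta\pi e^{-J_0^2m_*^2}.
$$

*(b) If $\eta=0$, whp there are at most $e^{o(N)}$ fixed points. If $\eta<0$, whp there are none.*

*Proof.* (a) For the lower bound, use Weight II at $h=J_0m_*$, with $j/8-1>K'$. Put
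$$
\kappa=(1-\omega)\eta p,\qquad \alpha=(1-\omega)\eta p^2,\qquad a'=(5\omega-3)\eta p^2 .
$$
Then $\alpha\le\kappa$ and $\alpha\le a'/3$. By (11), $|J_0\mu-h|=o(\eta)$. Taking $\Omega$ to be the retrieval region, Lemma 1 gives, for small $\eta$ and large $N$,
$$
\mathbb P_\eta\big(Z_\kappa\ge e^{a'N}\big)\ge e^{-C\zeta N-o(N)}\ge\exp(-\alpha^{K'}N).
$$
Lemma 4(b) and (3) now give $\Sigma_N(\eta)\ge(7\omega-5)\eta p^2$ whp. Since $2p^2=e^{-h^2}/\pi$, it suffices to choose $\omega$ close to $1$.

For the upper bound, consider an overlap $m$ with $|m-M(h)|\ge t:=11\sqrt\eta$, where $h=J_0m$ and $t\le1$. Insert into the first moment the factor $\exp[\pm t\sum_i(\sigma_i-m)]=1$, with the sign of $m-M(h)$. The single-site factor in (16) becomes
$$
e^{\mp tm}\big[e^{\pm t}\Phi(h+U')+e^{\mp t}\Phi(-h+U')\big].
$$
At $U'=0$ this is at most $e^{-t^2/2}$, by Hoeffding's lemma. It is $6$-Lipschitz in $U'$, and hence at most $e^{-t^2/2+10|U'|}$ in general. The expected count is at most $e^{N(50\eta-t^2/2)+o(N)}$, which is exponentially small.

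Thus whp every fixed point has $|m-M(J_0m)|<11\sqrt\eta$. In the retrieval region this forces $|m|\to m_*$ as $\eta\downarrow0$. Eq. (16) completes the proof.

(b) The case $\eta=0$ follows from (16). For $\eta<0$, adding an independent $U\sim N(0,|\eta|/N)$ to all the $s_i(\sigma)$ makes them independent with unit variance. For fixed $0<t\le1$ and large $N$, therefore,
$$
\mathbb P\big(\min_is_i\ge-N^{-1/3}\big)\,\mathbb P(U\ge2t)\le\prod_i\Phi\big(\sigma_iJ_0m(\sigma)-t\big).
$$
Summed over the states of a given overlap, the right side is at most $e^{-2tN\varphi(J_0+1)}$. Also $\mathbb P(U\ge2t)=e^{-2t^2N/|\eta|-o(N)}$. With $t=|\eta|\varphi(J_0+1)/2$, the expected count is exponentially small, and (3) finishes the proof. ∎

## 5. Conclusion and Discussion

As long as reciprocal couplings are positively correlated, neither a fixed acquisition strength nor partial asymmetry gives the one-pattern model a simple phase space. Stronger learning reduces the entropy of fixed points by a factor of order $e^{-J_0^2}$, and asymmetry reduces it by a factor of order $\eta$. For every $J_0$, the entropy vanishes at $\eta=0$. Theorem 4 also shows that the average count gives the typical entropy to first order in $\eta$. Agreement between average and typical counts had been suggested numerically for the asymmetric Hopfield model [7].

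These results do not contradict the trajectories computed in [1]. Those start from cues drawn independently of the couplings, whereas our traps depend on the couplings. What fails is the extrapolation from random cues to all states of positive overlap. The entropy involved is also small. At $J_0=2$, Eq. (2) gives $m_*\approx0.94$, close to the remanent overlap reported in [1], and the slope in Theorem 4 is about $0.009$.

Several questions remain open. We have not determined the entropy exactly away from $\eta=0$, and the constants in Theorem 1 are far apart. We have not counted longer cycles, so Theorem 4(b) does not say that the phase space is simple for $\eta\le0$. Nor do we know whether a random cue ever enters one of the traps.
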